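# Minimum Cuts Determine Partial Phase Locking in Networks of Large Kuramoto Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which communities of a two-level Kuramoto network lock together and which drift apart. The communities are $n\times n$ periodic lattices with fixed, sufficiently large local gains. They are joined at well-separated sites by a fixed finite set of links, in any connected topology, with strengths on the scale of the total detuning of a community. Each community starts in a small arc, and the phases between communities are arbitrary. As $n\to\infty$, the average frequencies converge to the total-variation regularization of the communities' mean natural frequencies. For mean frequencies outside finitely many hyperplanes and large $n$, two oscillators keep a bounded phase difference if and only if their communities receive the same regularized frequency. The synchrony pattern is therefore computed by minimum cuts. The same law holds, in a size-dependent range of gains, for other communities of high effective resistance. It can fail for rigid communities: raising the local gains can destroy synchrony.

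## I. Introduction

Synchrony in the brain usually involves some regions and not others, and one would like to read the pattern off the anatomy. Qin, Kawano, Portoles and Cao [1] posed this question for interconnected communities of Kuramoto oscillators. They showed that a sufficiently dense and strongly coupled group of communities becomes phase cohesive, and they suggested that local gains select the regions that take part. Their conditions are only sufficient and say nothing about the other communities.

Other rigorous work on partial synchrony gives sufficient conditions for all-to-all coupling [2]–[4], or treats clusters with balanced connections [5]. For general graphs, the sharpest tests concern the existence of completely locked states [6]–[8], which can be classified by winding numbers [9]. Frequency clusters on chains have been predicted by a nonrigorous renormalization [10]. The closest results are those of De Smet and Aeyels [11] and Bürger, Zelazo and Allgöwer [12]. They characterize clusters exactly on general graphs, but for *monotone, saturating* interactions. The sine is not of this kind, since the force on a link reverses during every phase slip.

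We prove that an exact characterization nevertheless holds for sinusoidal coupling, on every anatomy, when the communities are large and spatially extended. Such a community deforms under load, and one slip releases little of the deformation. A slipping link thus carries almost its maximal force almost all the time, as in dry friction. An overloaded link on a cycle slips until other routes have taken up the load, and then stops for good.

The main result, Theorem 3, concerns two-dimensional lattices with fixed large gains and locally cohesive initial phases. Theorem 2 treats general communities under resistance and gain conditions. Both are asymptotic in the community size, with the anatomy fixed. "Locked" always means that phase differences stay bounded. This is weaker than the cohesiveness of [1], where they must be small.

Two ideas are borrowed from mechanics. That a soft spring pulled over a periodic potential produces dry friction goes back to Prandtl [13]; see [14] for a related rigorous limit. Our argument that slipping stops adapts Melan's shakedown argument [15].

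Section II formulates the problem, and Section III reduces it to a property of single slips. Sections IV and V verify this property using the incremental $2$-norm and $\infty$-norm. Section VI gives examples.

*Notation.* $\|\cdot\|$ is the Euclidean norm, $\dagger$ is the pseudoinverse, and $(k*f)(t)=\int_0^tk(t')f(t-t')\,dt'$. Constants $C,c>0$ depend only on the anatomy and on the constants in the hypotheses. The symbol $o(1)$ refers to $n\to\infty$ and is uniform over the solutions considered. "Eventually" means after a time that may depend on $n$ and on the solution.

## II. Problem Setup

There are $M\ge2$ communities $V_1,\dots,V_M$ of $N$ oscillators each. Community $p$ carries a connected unweighted local graph and a gain $K^p>0$, and $K:=\min_pK^p$. There are $m$ *links*, each joining two oscillators in different communities. Their $2m$ endpoints, called *ports*, are distinct. Link $e=(i,j)$ has strength $a_e=a_{ij}=a_{ji}>0$, and $a_{ij}=0$ for all other pairs. The phases, lifted to $\mathbb R$, obey

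$$\dot\theta_i=\omega_i+NK^p\sum_{j\sim i}\sin(\theta_j-\theta_i)+N\sum_ja_{ij}\sin(\theta_j-\theta_i),\qquad i\in V_p. \tag{1}$$

The factor $N$ puts the links on the scale of the total detuning of a community, where locking and drifting compete.

Let $B=[b_1,\dots,b_m]$ and $B_0$ be the incidence matrices of the links and of the local edges. Let $Z$ be the diagonal matrix of the gains on the local edges, and put

$$L=B_0ZB_0^\top,\qquad \xi=B_0^\top\theta,\qquad \phi=B^\top\theta,\qquad f_e=a_e\sin\phi_e .$$

Then $\dot\theta=\omega-NB_0Z\sin\xi-NBf$. Contracting each community to a point gives a multigraph $\mathcal H$, assumed connected, with incidence matrix $\bar B$. The community means $\psi_p$ of $\theta$ and $\Omega_p$ of $\omega$ satisfy

$$\dot\psi=\Omega-\bar Bf. \tag{2}$$

We call $(\mathcal H,a,\Omega)$ the *anatomy*. We study sequences of networks, indexed by $n$, with a fixed anatomy and a fixed bound $|\omega_i|\le\omega_{\max}$.

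Let $\rho$ be the total-variation regularization [16] of $\Omega$:

$$\rho=\arg\min_{z\in\mathbb R^M}\ \tfrac12\|z-\Omega\|^2+\sum_ea_e|(\bar B^\top z)_e|,\qquad s:=\bar B^\top\rho .$$

By the optimality condition, the polytope

$$\mathcal F=\{f^*\in\mathbb R^m:\ |f^*_e|\le a_e,\ \bar Bf^*=\Omega-\rho\}$$

contains a flow with $f_e^*=a_e\operatorname{sign}s_e$ whenever $s_e\ne0$. Every flow in $\mathcal F$ has this property, because $s^\top f^*$ is constant on $\mathcal F$.

**Definition 1.** The *clusters* are the components of $\mathcal H$ left after deleting the links with $s_e\neq0$. The anatomy is *regular* if distinct clusters have distinct values of $\rho$, and some $f^*\in\mathcal F$ has $|f_e^*|<a_e$ whenever $s_e=0$.

Write $a(\partial S)$ for the total strength of the links leaving a set $S$ of communities. The first part of the next proposition is standard; see [17].

**Proposition 1.** For each $\lambda\in\mathbb R$, the set $\{p:\rho_p>\lambda\}$ solves the minimum-cut problem $\min_S\big[a(\partial S)+\sum_{p\in S}(\lambda-\Omega_p)\big]$. The anatomy is regular for all $\Omega$ outside finitely many hyperplanes.

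*Proof.* We have $\sum_S(\Omega_p-\rho_p)\le a(\partial S)$, with equality for upper level sets of $\rho$. So the objective is at least $\sum_S(\lambda-\rho_p)$, and $\{\rho_p>\lambda\}$ attains the least value of this bound.

On a cluster $T$, the value $\rho_T$ is the average of $\Omega$ over $T$ plus a signed sum of strengths divided by $|T|$. For $\emptyset\ne S\subsetneq T$, the net flow of $f^*\in\mathcal F$ from $S$ to $T\setminus S$ is $\sum_S\Omega_p-|S|\rho_T$ plus a signed sum of strengths. These net flows and the differences $\rho_T-\rho_{T'}$ are nonconstant affine functions of $\Omega$ from a finite list. Off finitely many hyperplanes, no difference vanishes and no cut inside a cluster is saturated. By Gale's theorem [18], balanced demands can be routed whenever no cut is overloaded. Apply it in each cluster with slightly reduced capacities. ∎

**Definition 2.** A sequence of networks, with given sets of initial states, obeys the *cut law* if all solutions from those states satisfy the following.

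1. $\limsup_{t\to\infty}|\theta_i(t)/t-\rho_p|=o(1)$ for every $i\in V_p$.
2. If the anatomy is regular and $n$ is large enough, then $\sup_{t\ge0}|\theta_i(t)-\theta_j(t)|<\infty$ if and only if the communities of $i$ and $j$ lie in the same cluster.

## III. Phase Slips and Dry Friction

### A. The Response of a Community

Define the matrix kernel and the *compliance*

$$k(t)=NB^\top \mathrm e^{-tNL}B,\qquad \Lambda_e(t)=\int_0^tk_{ee}.$$

The function $k_{ee}$ decreases to $2$, and $\int_0^\infty(k_{ee}-2)=b_e^\top L^\dagger b_e$ is the effective resistance that link $e$ sees in its two communities.

**Assumption 1.** There are $C_0\ge1$, $\gamma\in[0,1)$ and $R=R_n\to\infty$ such that:

- (A1) $\Lambda_e(t)\ge R^{1-\gamma}t^\gamma/C_0$ for $1\le t\le R$, and $\Lambda_e(R)\le C_0R$.
- (A2) $\int_0^\infty|\dot k_{ee'}|\le C_0$ for $e\ne e'$.
- (A3) The nonzero eigenvalues of $NL$ are at least $1/(C_0R)$.

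Thus the resistances are large and the ports are far apart. Since $k_{ee'}(0)=0$, (A2) gives $|k_{ee'}|\le C_0$. By (A1), $k_{ee}(R)\le C_0$, and (A3) controls the decay after time $R$. Writing $\tilde x$ for $x$ minus its community means, we obtain

$$b_e^\top L^\dagger b_e\le CR,\qquad |b_e^\top\tilde x|^2+\|\tilde x\|^2/N\le CR\,x^\top Lx. \tag{3}$$

Given a solution of (1), let $y$ be the linear response to its actual link forces:

$$\dot y=\omega-NLy-NBf,\qquad y(0)=\theta(0).$$

Then $\phi=B^\top y+w$, where

$$w(t)=\int_0^tNB^\top \mathrm e^{-(t-t')NL}B_0Z(\xi-\sin\xi)(t')\,dt'. \tag{4}$$

**Lemma 1.** Under Assumption 1 there is a constant $V\ge1$ such that, eventually in $t$ and for all $\sigma>0$,

$$\phi_e(t+\sigma)-\phi_e(t)\le V\sigma+\Lambda_e(\sigma)\max_{[t,t+\sigma]}(a_e-f_e)+w_e(t+\sigma)-w_e(t). \tag{5}$$

*Proof.* We have $b_e^\top y=\chi+k_{ee}*(a_e-f_e)$, where

$$\dot\chi=b_e^\top \mathrm e^{-tNL}\big(\omega-NLy(0)\big)-a_ek_{ee}-\sum_{e'\ne e}\dot k_{ee'}*f_{e'} .$$

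The first two terms converge to $(\bar B^\top\Omega)_e-2a_e$, and the sum is bounded by (A2). Hence $|\dot\chi|\le V$ eventually. Since $k_{ee}$ decreases and $a_e-f_e\ge0$, the times before $t$ contribute no more to $k_{ee}*(a_e-f_e)$ at $t+\sigma$ than at $t$. The remaining times give the middle term of (5). ∎

**Definition 3.** A solution is *$\delta$-slow* if $\xi$ is bounded and the following hold eventually for each link.

- $|w_e|\le1$.
- Every time interval in which $\phi_e$ rises by $\pi/2$ from a point of $2\pi\mathbb Z$ contains a subinterval of length $\sigma\le1$, with $\Lambda_e(\sigma)\ge1/\delta$, on which $f_e\ge a_e-\delta$.
- The same holds for $-\phi_e$ and $-f_e$.

By the symmetry $(\theta,\omega)\mapsto(-\theta,-\omega)$, we will only need to verify the condition on rising passages.

### B. Replacing Links by Springs

Let $\delta=\delta_n\to0$, enlarged if necessary so that $\Lambda_e(1)\ge1/\delta$ for all $e$. Put $\ell=\delta^{-1/2}$, so that $\ell\to\infty$ and $\ell=o(R)$. For a set $J$ of links, define

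$$L_J=L+B_JB_J^\top/\ell,\qquad r(t)=(N/\ell)\,B^\top\mathrm e^{-tNL_J}B .$$

This describes the linear network in which the links in $J$ are springs of stiffness $1/\ell$.

**Lemma 2.** Let Assumption 1 hold. For large $n$, every $e\in J$ and every link $e'\ne e$:

(a) $r_{ee}\ge0$, $\int_0^\infty r_{ee}\le1$, and $1-\int_0^\sigma r_{ee}\le7\ell/\Lambda_e(\sigma)$ for $0<\sigma\le1$.

(b) If $e'\in J$, then $\int_0^\infty|r_{ee'}|\le C/\ell$.

(c) If $|g|\le1$ and eventually $\int_t^{t+R}|g|\le\eta R$, where $\eta\le1$, then $\limsup_{t\to\infty}|r_{ee'}*g|\le C(1/\ell+\eta^{1-\gamma})$.

*Proof.* (a) The matrix $r(t)$ is positive semidefinite and nonincreasing. Moreover $\int_0^\infty r_{JJ}=B_J^\top L_J^\dagger B_J/\ell\preceq I$. Duhamel's formula gives

$$\ell\, r_{ee'}=k_{ee'}-\sum_{j\in J}k_{ej}*r_{je'} \tag{6}$$

for all pairs of links. In Laplace transforms, $I-\hat r_{JJ}=\ell(\ell I+\hat k_{JJ})^{-1}$.

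Let $\tau=c_1R$, with $c_1$ a small constant. For $\sigma\le\tau$, concavity and (A1) give $\Lambda_e(\sigma)/\sigma\ge c_1^{\gamma-1}/C_0\ge10mC_0$. Also $\hat k_{ee}(1/\sigma)\ge\Lambda_e(\sigma)/\mathrm e$ and $|\hat k_{ee'}(1/\sigma)|\le C_0\sigma$. Diagonal dominance yields $\hat k(1/\sigma)\succeq\frac14\operatorname{diag}\Lambda_e(\sigma)$. Therefore

$$(1-\mathrm e^{-1})\Big(1-\int_0^\sigma r_{ee}\Big)\le1-\hat r_{ee}(1/\sigma)\le\frac{4\ell}{\Lambda_e(\sigma)} .$$

This proves (a), in fact for all $\sigma\le\tau$.

(b) Let $r^0$ be the kernel $r_{ee}$ for $J=\{e\}$, and put $Y(t)=(1-\int_0^tr^0)/\ell$. This function is nonnegative and nonincreasing, and (6) gives $\ell Y+k_{ee}*Y=1$. Hence $Y\le1/(\ell+\Lambda_e)$, and

$$\int_0^tY\le1/\ell+C(t/R)^{1-\gamma}\qquad(t\le R). \tag{7}$$

Write (6) as $\ell r_{ee'}+k_{ee}*r_{ee'}=z$, where

$$z=k_{ee'}-\sum_{j\in J\setminus\{e\}}k_{ej}*r_{je'} .$$

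Since $z(0)=0$, it follows that $r_{ee'}=Y*\dot z$.

Let $S$ be the largest of the integrals $\int_0^\tau|r_{je'}|$ over $j\in J\setminus\{e'\}$. By (A2) and (a), $\int_0^\tau|\dot z|\le C_0(2+mS)$. Thus

$$S\le(1/\ell+Cc_1^{1-\gamma})\,C_0(2+mS).$$

For small $c_1$ and large $n$ this gives $S\le1$, and so

$$r_{ee'}=Y*\dot z,\qquad\int_0^\tau|\dot z|\le C. \tag{8}$$

In particular $\int_0^1|r_{ee'}|\le C/\ell$. If $e'\in J$, then $|r_{ee'}|\le(r_{ee}+r_{e'e'})/2$, and (a) gives $\int_1^\infty|r_{ee'}|\le7\ell\delta=7/\ell$.

(c) Since $Y$ is nonincreasing, (7) and (8) show that lags in $[0,\tau]$ eventually contribute at most $C\int_0^{\eta R}Y\le C(1/\ell+\eta^{1-\gamma})$.

For longer lags, take $x\perp\ker L_J$. By (3), the community means of $x$ differ across each link of $J$ by at most $(CR\,x^\top L_Jx)^{1/2}$. They sum to zero on each component of the fixed graph formed by $J$, so they obey the same bound. Hence

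$$\|x\|^2/N+|b_{e'}^\top x|^2\le CR\,x^\top L_Jx .$$

So the nonzero eigenvalues of $NL_J$ are at least $c/R$. Also, the projection $b$ of $b_{e'}$ onto the range of $L_J$ satisfies

$$Nb^\top\mathrm e^{-tNL_J}b\le b^\top L_J^\dagger b/t\le CR/t .$$

By (a) at $\sigma=\tau/2$, we have $r_{ee}(\tau)\le(2/\tau)\int_{\tau/2}^\infty r_{ee}\le C\ell/R^2$. Since $b_e$ lies in the range of $L_J$, the Cauchy–Schwarz inequality gives

$$|r_{ee'}(t)|^2\le r_{ee}(t)\,\frac N\ell\,b^\top\mathrm e^{-tNL_J}b\le CR^{-2}\mathrm e^{-ct/R}\qquad(t\ge\tau).$$

These lags therefore contribute at most $C\eta$ in the limit. ∎

### C. From Slow Slips to the Cut Law

**Theorem 1.** Let Assumption 1 hold. If all the solutions considered are $\delta_n$-slow with $\delta_n\to0$, then the cut law holds.

*Proof.* **Step 1: a friction law.** Move the time origin so that the conditions of Definition 3 hold for $t\ge0$.

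For each link we define a slip counter $P_e(t)\in2\pi\mathbb Z$. It starts at the first point of $2\pi\mathbb Z$ that $\phi_e$ visits, or at a nearest one if there is none. Whenever $\phi_e$ goes from its last visited point of $2\pi\mathbb Z$ to an adjacent one, $P_e$ makes the same jump. We place the jump at the right end of a subinterval that Definition 3 provides within that passage. Then $|\phi_e-P_e|\le4\pi$, and the jumps are locally finite.

For a set $J$ of links, let $X(0)=y(0)$ and

$$\dot X=\omega-NLX-NB_JF-NB_{J^c}f_{J^c},\qquad F=(B_J^\top X-P_J)/\ell. \tag{9}$$

The entries of $\nu=B_J^\top y-P_J$ are at most $4\pi+1$ in modulus, and

$$\tfrac{d}{dt}(X-y)=-NL_J(X-y)+NB_J(f_J-\nu/\ell).$$

Hence $X-y$ is bounded, and $F=\nu/\ell+r_{JJ}*(f_J-\nu/\ell)$. Lemma 2(a),(b) gives, for $e\in J$,

$$F_e=r_{ee}*f_e+O(1/\ell),\qquad|F_e|\le a_e+C/\ell. \tag{10}$$

At a jump of $P_e$, the kernel $r_{ee}$ puts mass at least $1-7/\ell$ on the subinterval just completed. Consequently,

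$$\pm F_e\ge a_e-C/\ell\quad\text{just before and just after a jump of }P_e\text{ by }\pm2\pi. \tag{11}$$

**Step 2: frequencies.** Let $J$ contain all links. Put $\beta=C/(\ell\min_e a_e)$, with $C$ as in (11). For $f^*\in\mathcal F$, let

$$\rho^\beta=\Omega-(1-\beta)\bar Bf^*=\rho+O(1/\ell).$$

This vector does not depend on the choice of $f^*$. Regard it as constant on each community. Choose $\theta^*$ with $NL\theta^*=\omega-\rho^\beta-(1-\beta)NBf^*$, which is possible because the right side has zero community means. Define

$$x=X-\theta^*-\rho^\beta t,\qquad G=F-(1-\beta)f^*,\qquad E=\tfrac12x^\top Lx+\tfrac\ell2\|G\|^2 .$$

Between jumps, $\dot x=-NLx-NBG$ and $\ell\dot G=B^\top\dot x+\bar B^\top\rho^\beta$. Using (10),

$$\dot E=-\|\dot x\|^2/N+G^\top\bar B^\top\rho^\beta\le-D+C/\ell,$$

where

$$D:=\|\dot X-\rho^\beta\|^2/N+\sum_e|s_e|\,|F_e-f_e^*| .$$

The function $D$ is also independent of $f^*\in\mathcal F$. A jump of $P_e$ by $\pm2\pi$ changes $E$ by

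$$\mp\pi\big(G_e(t-)+G_e(t+)\big), \tag{12}$$

which is nonpositive by (11) and the choice of $\beta$. Hence, for every $f^*\in\mathcal F$,

$$\int_{t_1}^{t_2}D\le E(t_1)+C(t_2-t_1)/\ell. \tag{13}$$

So the long-time average of $D$ is $O(1/\ell)$. The community means of $\dot X$ lie within $\sqrt D$ of $\rho^\beta$. Moreover $y$ and $\theta$ have the same community means, while $X-y$ and $\xi$ are bounded. This proves part 1 of the cut law.

**Step 3: drifting links stay saturated.** We need smallness of $D$ on every late window of length $R$, and not only on average. Since $G$ is bounded,

$$\Big\|L^{1/2}\!\int_0^tN\mathrm e^{-t'NL}b_eG_e(t-t')\,dt'\Big\|^2\le C\int_0^\infty\!\!\int_0^\infty|\dot k_{ee}(t'+t'')|\,dt'dt''=C\,b_e^\top L^\dagger b_e .$$

Thus $E\le CR$ eventually, for one fixed $f^*$. By (13), for each large $t$ there is $t_1\in[t-\sqrt\ell R,\,t]$ with $D(t_1)\le C/\sqrt\ell$.

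The community means of $\dot X$ are $\Omega-\bar BF$, so $\bar BF(t_1)=\Omega-\rho+o(1)$. By (10) and compactness, $F(t_1)$ is within $o(1)$ of $\mathcal F$. Now choose $f^*$ anew as the nearest point of $\mathcal F$, so that $G(t_1)=o(1)$. From $Lx=-\dot x/N-BG$, (A3) and (3), we get

$$E(t_1)\le CR\big(D(t_1)+\|G(t_1)\|^2\big)=o(R).$$

A second use of (13) gives $\int_t^{t+R+1}D=o(R)$.

If $s_e\ne0$, then $g_e:=f_e-f_e^*$ has constant sign. So (10) and Lemma 2(a) give $|F_e-f_e^*|\ge r_{ee}*|g_e|-C/\ell$ for $t\ge1$. Integrating, and using $\int_0^1r_{ee}\ge1/2$, we find that eventually

$$\int_t^{t+R}|g_e|=o(R)\qquad(s_e\ne0). \tag{14}$$

**Step 4: the other links stop slipping.** Let the anatomy be regular, and now take $J=\{e:s_e=0\}$ in (9). Fix $f^*\in\mathcal F$ and $\mu>0$ with $|f_e^*|\le a_e-\mu$ on $J$. Choose $\theta^*$ with $NL\theta^*=\omega-\rho-NBf^*$.

Let $x^1$ be the response to the drifting links:

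$$\dot x^1=-NL_Jx^1-NB_{J^c}g,\qquad x^1(0)=0 .$$

By (14) and Lemma 2(c), the force $F^1=B_J^\top x^1/\ell=-r_{JJ^c}*g$ is eventually $o(1)$. Put

$$x=X-\theta^*-\rho t-x^1,\qquad G=F-f_J^*-F^1 .$$

Between jumps, $\dot x=-NLx-NB_JG$ and $\ell\dot G=B_J^\top\dot x$. Hence $E=\frac12x^\top Lx+\frac\ell2\|G\|^2$ does not increase between jumps. By (11) and (12), for large $n$ every late jump of a counter in $J$ lowers $E$ by at least $\pi\mu$. Since $E\ge0$, there are only finitely many such jumps.

So $\phi_e$ is bounded for every $e\in J$. Since $\xi$ is bounded too, each cluster is locked. Distinct clusters separate linearly in time by part 1. ∎

## IV. Incremental 2-Norm

An energy estimate verifies Definition 3 for arbitrary local graphs that satisfy Assumption 1.

**Theorem 2.** Let Assumption 1 hold, and suppose that $K/(R^2\sqrt{\log N})\to\infty$. Then the cut law holds for all initial states with $\theta(0)^\top L\theta(0)\le K$.

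For equal gains the initial condition reads $\|B_0^\top\theta(0)\|\le1$. It does not restrict the phases between communities.

*Proof.* Let $Q=\theta^\top L\theta$ and

$$U=\mathbf 1^\top Z(\mathbf 1-\cos\xi)+\sum_ea_e(1-\cos\phi_e)-\tilde\omega^\top\theta/N .$$

Then $\dot U=-N\|\nabla U\|^2+\Omega^\top\bar Bf$. As long as $Q\le2K$, all entries of $\xi$ are smaller than $\pi/2$ in modulus, and (3) gives

$$0.4\,Q-C\sqrt{RQ}\le U\le0.5\,Q+C\sqrt{RQ}+C,\qquad\tilde\theta^\top\nabla U\ge\tfrac2\pi Q-C\sqrt{RQ}.$$

Since $\|\tilde\theta\|^2\le CNRQ$, there is a constant $C_1$ such that $\dot U\le-1$ whenever $C_1R\le Q\le2K$.

Initially $U\le(0.5+o(1))K$, and $U\le CR=o(K)$ wherever $Q\le C_1R$. Reaching $Q=2K$ would require $U\ge(0.8-o(1))K$, so $Q<2K$ for all time. In particular, $\xi$ is bounded. As $U$ is bounded below, $Q$ falls below $C_1R$ at some time. From then on $U\le CR$, and hence $Q\le CR$.

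Apply the Cauchy–Schwarz inequality in (4), with $|\xi-\sin\xi|\le|\xi|^3/6$ entrywise and $\|\xi\|_\infty^2\le Q/K$. This gives

$$\limsup_{t\to\infty}|w_e|\le\frac{CR^{3/2}}K\int_0^\infty|\dot k_{ee}(2t)|^{1/2}dt .$$

Write $k_{ee}-2=\sum_j\alpha_j\lambda_j\mathrm e^{-\lambda_jt}$, with $\alpha_j\ge0$ and $\sum_j\alpha_j\le CR$. The nonzero Laplacian eigenvalues of a connected graph on $N$ vertices lie in $[N^{-2},N]$. So the $\lambda_j$ occupy at most $C\log N$ dyadic intervals. An interval of total weight $\alpha$ contributes at most $2\sqrt\alpha$ to the integral, which is therefore at most $C\sqrt{R\log N}$.

Thus eventually $|w_e|\le\varepsilon$, where $\varepsilon=o(1)$. Enlarge $\varepsilon$, keeping it $o(1)$, so that $\varepsilon\Lambda_e(1)\to\infty$.

Consider a passage of $\phi_e$ from $0$ to $\pi/2$, modulo $2\pi$. Take the interval that ends at its first visit to $\pi/2$ and begins at its last earlier visit to $\pi/2-4\varepsilon$. Let $\sigma$ be its length. On this interval $a_e-f_e\le8a_e\varepsilon^2$, so (5) gives

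$$2\varepsilon\le V\sigma+8a_e\varepsilon^2\Lambda_e(\sigma).$$

Hence $\sigma\ge\varepsilon/V$ or $\Lambda_e(\sigma)\ge1/(8a_e\varepsilon)$. By concavity, $\Lambda_e(\min\{\sigma,1\})\to\infty$ uniformly in both cases. Theorem 1 applies. ∎

## V. Incremental ∞-Norm

### A. Main Results

For two-dimensional communities, pointwise estimates remove the need to tune the gains to the size.

**Theorem 3.** There are an absolute constant $\varphi_0>0$ and a constant $K_0$, depending only on $m$, $\max_ea_e$ and $\omega_{\max}$, with the following property. Let every local graph be the torus $(\mathbb Z/n\mathbb Z)^2$, so that $N=n^2$. Let ports in the same community be at distance at least $c_0n$, for a fixed $c_0\in(0,1]$. Fix any gains $K^p\ge K_0$. Then the cut law holds for all initial states in which each community lies in an arc of length $\varphi_0$.

We use the standard bounds for the continuous-time heat kernel $h_u$ of $(\mathbb Z/n\mathbb Z)^d$, with $N=n^d$:

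$$|\nabla^j(h_u-1/N)(x)|\le C(1+\sqrt u+|x|)^{-d-j}\quad(j=0,1,2),\qquad h_u(0)\ge c(1+u)^{-d/2}. \tag{15}$$

For $u\le n^2$, they follow by integrating by parts in the Fourier formula on $\mathbb Z^d$ and periodizing. For $u\ge n^2$, they follow from the Fourier series on the torus. See also [19, Ch. 2].

Index each local edge by its direction and base point $x$. In each community put $\varpi(x)=\sum_v(1+|x-v|)^{-1}$, summed over its ports $v$. Note that $\varpi\ge c/n$.

**Lemma 3.** In the setting of Theorem 3, there are $C_*$ and $K_1\ge1$, depending only on $m$, $\max_ea_e$ and $\omega_{\max}$, such that the following hold eventually whenever $K\ge K_1$.

(a) $|\xi(x)|\le C_*\varpi(x)/K$ and $|w_e|\le C_*K^{-3}$.

(b) If $a_e-f_e\le\epsilon$ on $[t_1,t_2]$, then the oscillation of $w_e$ on $[t_1+\sigma,t_2]$ is at most

$$C_*K^{-3}\big(\epsilon+(N\sigma)^{-1/2}+(c_0n)^{-1}\big).$$

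*Proof.* In this proof, constants have only the stated dependence. Work in one community, write $K$ for its gain, and use the time $u=NKt$. Let $\star$ denote space-time convolution, and let $\Gamma(x,u)=(1+\sqrt u+|x|)^{-3}$. Since $\sum_x\varpi^3\le C$, Hölder's inequality and direct summation give

$$\sum_{x'}\Gamma(x-x',u)\varpi(x')^2\le C(1+u)^{-7/6},\qquad\Gamma\star\varpi^2\le C,\qquad\Gamma\star(1+u)^{-1}\le C. \tag{16}$$

The last constant is absolute.

Call a weight $b>0$ *moderate* if $b(x',u')\le(1+\sqrt{u-u'}+|x-x'|)\,b(x,u)$ whenever $u'\le u$. Constants, $(1+u)^{-1/2}$, $(1+|x-v|)^{-1}$ and their positive combinations are moderate. For moderate $b$ and $g\ge0$, (15) gives

$$|\nabla^2h|\star(gb)\le Cb\,(\Gamma\star g). \tag{17}$$

(a) By Duhamel's formula, $\xi$ is the sum of a linear part and $\nabla^2h\star(\xi-\sin\xi)$. In the linear part, the initial state contributes at most $C\varphi_0(1+u)^{-1/2}$, with $C$ absolute. The ports contribute at most $C\varpi/K$, and the natural frequencies at most $C/(Kn)$. So the linear part is bounded by the moderate weight

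$$b=A_1(1+u)^{-1/2}+A_2\varpi,\qquad A_1=C\varphi_0,\quad A_2=C/K .$$

Let $S(u)$ be the supremum of $|\xi|/b$ up to time $u$. By (16) and (17),

$$S\le1+(C'A_1^2+CA_2^2)S^3,$$

with $C'$ absolute. If $\varphi_0$ and $1/K$ are small, continuity gives $S\le2$ for all time. Eventually, then, $|\xi|\le C\varpi/K$.

At a port $v$, this community contributes $W(u)=\pm[\nabla h\star(\xi-\sin\xi)](v,u)$ to $w_e$. The effect of the initial transient on $W$ tends to zero. So (16) gives $|W|\le CK^{-3}$ eventually.

(b) Let $v$ be the port of $e$, and let $T=NK\sigma$. Let $u_1,u_2$ correspond to two times in $[t_1+\sigma,t_2]$. We compare the two preceding histories:

$$\zeta(x,u)=\xi(x,u_1-T+u)-\xi(x,u_2-T+u),\qquad0\le u\le T .$$

Define

$$\varpi^\circ=1/n+\sum_{v'\ne v}(1+|x-v'|)^{-1},\qquad b=\epsilon+(1+u)^{-1/2}+\varpi^\circ .$$

The linear part of $\zeta$ is at most $Cb/K$. Indeed, the natural frequencies cancel, the forces at $v$ differ by at most $\epsilon$, and the other forces are bounded. The initial difference is at most $C\varpi/K$, and

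$$\sum_{x'}h_u(x-x')\varpi(x')\le C\big((1+u)^{-1/2}+1/n\big).$$

To see this last bound, split the sum at distance $\min\{\sqrt{1+u},n\}$ from the ports.

The two values of $\xi-\sin\xi$ differ by at most $CK^{-2}\varpi^2|\zeta|$. By (16) and (17), this term can be absorbed when $K$ is large. Thus $|\zeta|\le Cb/K$.

Lags longer than $T$ contribute at most $CK^{-3}(T^{-1/2}+1/n)$ to each $W(u_i)$, where $1/n$ covers the initial transient. Shorter lags contribute at most $CK^{-3}[\Gamma\star(\varpi^2b)](v,T)$ to $|W(u_1)-W(u_2)|$. By (16), the first two terms of $b$ contribute at most $C(\epsilon+T^{-1/2})$ to this convolution. The third contributes at most

$$C\sum_x\frac{\varpi(x)^2\varpi^\circ(x)}{1+|x-v|}\le\frac C{c_0n},$$

as one sees by splitting at $|x-v|=c_0n/2$. Adding the contributions of the two ends of $e$ proves (b). ∎

*Proof of Theorem 3.* We first check Assumption 1, with $R=\log n$ and $\gamma=0$. Each end of $e$ contributes $Nh_{NK^pt}(0)$ to $k_{ee}$. So (15) gives $\Lambda_e(1)\ge c\log n$ and $\Lambda_e(R)\le C\log n$. For two ports at displacement $x$ in one community,

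$$N\int_0^\infty|\partial_uh_u(x)|\,du\le CN/|x|^2\le C/c_0^2,$$

which gives (A2). The spectral gap of the torus is at least $16/n^2$, which gives (A3).

The bound on $w_e$ in Lemma 3(a) does not tend to zero with $n$. We therefore improve it step by step as $\phi_e$ approaches $\pi/2$.

Consider a late passage from $0$ to $\pi/2$, modulo $2\pi$, and let $t_\infty$ be its first visit to $\pi/2$. For $j\ge0$, let $t_j$ be the last earlier time at which $\phi_e=\pi/2-2^{-j}$, and put $\sigma_j=t_{j+1}-t_j$. On $[t_j,t_\infty]$ we have $a_e-f_e\le a_e4^{-j}/2$. We claim that, for large $n$,

$$|w_e(t_{j+1})-w_e(t_j)|\le2^{-j-2}\qquad\text{whenever }2^j\le\sqrt n. \tag{18}$$

For $j=0$ this follows from Lemma 3(a), if $K_0$ is large. Suppose that it holds for $j$. Then (5) shows that

$$\sigma_j\ge2^{-j-3}/V\qquad\text{or}\qquad\Lambda_e(\sigma_j)\ge2^{j-2}/a_e. \tag{19}$$

In the first case, $N\sigma_j\ge4^j$ for large $n$. If the first case fails, then $\sigma_j\le1$, and (15) gives $\Lambda_e(\sigma_j)\le C'\sqrt{N\sigma_j}$ with $C'$ absolute. In both cases,

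$$(N\sigma_j)^{-1/2}\le(1+4C'a_e)\,2^{-j}.$$

Also $(c_0n)^{-1}\le2^{-j}$ for large $n$. Lemma 3(b), applied on $[t_j,t_\infty]$, now bounds the oscillation of $w_e$ on $[t_{j+1},t_\infty]$ by

$$C_*K^{-3}(2+a_e+4C'a_e)\,2^{-j}.$$

This is at most $2^{-j-3}$ for a $K_0$ with the stated dependence. The induction proves (18).

Finally, choose $j$ with $2^j\le\sqrt{\log n}<2^{j+1}$. By (19) and concavity, $\Lambda_e(\min\{\sigma_j,1\})\ge c\sqrt{\log n}$. On $[t_j,t_{j+1}]$ we have $a_e-f_e\le C/\log n$. So every solution is $C(\log n)^{-1/2}$-slow, and Theorem 1 applies. ∎

### B. Comparisons

The $\infty$-norm condition of [1] requires each oscillator of a target set to be adjacent to about half of that set. In return it confines the set to a small arc. Theorem 3 concerns networks of maximum degree five and identifies all locked sets and all drifting pairs. The tests in [6]–[8] concern the existence of a completely locked state. In our setting one obtains the exact asymptotic threshold, for arbitrary initial phases between communities.

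**Corollary 1.** Let $\bar\Omega$ be the mean of the $\Omega_p$, and put

$$\kappa=\max_{\emptyset\ne S\subsetneq\{1,\dots,M\}}\frac{\big|\sum_{p\in S}(\Omega_p-\bar\Omega)\big|}{a(\partial S)} .$$

If $\kappa<1$ and $n$ is large, every solution covered by Theorem 2 or 3 is completely locked. If $\kappa>1$, no solution of (1) is completely locked, whatever the local graphs and gains.

*Proof.* If $\kappa<1$, Gale's theorem gives a flow with $\bar Bf^*=\Omega-\bar\Omega\mathbf 1$ and $|f_e^*|<a_e$. Thus $\rho$ is constant and the anatomy is regular. Conversely, by (2) a completely locked solution has average frequency $\bar\Omega$. Summing (2) over $S$ and averaging in time gives $\kappa\le1$. ∎

Large lattices thus achieve the lowest locking threshold that the anatomy permits. Tightly cohesive communities need not achieve it.

**Proposition 2.** Let $\mathcal H$ be a triangle with unit strengths, and let $\Omega=(1.9,-1.9,0)$, so that $\kappa=0.95$. If the phases within each community eventually differ by at most $0.02$, then eventually $\dot\psi_1-\dot\psi_2\ge0.1$.

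*Proof.* Each link phase is within $0.04$ of the corresponding difference of means. Put $z=\psi_1-\psi_2$. Since $\sin(\psi_1-\psi_3)+\sin(\psi_3-\psi_2)\le2|\sin(z/2)|$, equation (2) gives

$$\dot z\ge3.8-2\sin z-2|\sin(z/2)|-0.16 .$$

The maximum of $\sin z+|\sin(z/2)|$ is attained where $|\cos(z/2)|=(\sqrt{33}-1)/8$, and it is less than $1.77$. ∎

## VI. Examples

**Example 1 (raising the gains destroys synchrony).** Put lattices on the triangle of Proposition 2, with gains $K_0$ and $n$ large. By Corollary 1, the whole network locks from every initial state in Theorem 3.

Now keep $n$ fixed and raise all gains to $C\log n$, with $C$ large. Summing Lemma 3(a) along lattice paths shows that each community eventually has spread at most $0.02$. So, from each of the same initial states, communities 1 and 2 drift apart.

They also drift apart for the complete local graphs of [1], with fixed gains and large $N$. There [1, Theorem 2], applied to one community, gives an eventual spread of $O(1/N)$. The cut law thus needs some hypothesis on the communities.

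**Example 2 (rings).** Let each community be a ring with gain $K$ and ports at least $c_0N$ apart. Bounds (15) with $d=1$, together with the spectral gap of the ring, give Assumption 1 with $R=N/K$ and $\gamma=1/2$. Theorem 2 applies when

$$N^{2/3}(\log N)^{1/6}\ll K\ll N .$$

**Example 3 (all-to-all cores with relay chains).** Let $N=n^2$ and let all gains equal $K$. A community with $d$ ports consists of a complete core and $d$ paths of $n$ oscillators. One end of each path is adjacent to the whole core, and the other end is a port.

Summation along the paths shows that the unweighted spectral gap is at least $c/n^2$. A unit current from a port to a uniform sink has strength between $1/2$ and $1$ along its path and dissipates little elsewhere. So $b_e^\top L^\dagger b_e$ is of order $R=n/K$. For $K\ge1$, this gives (A1) with $\gamma=0$, and (A3).

For (A2), merge the core into one state. The local random walk then moves on a tree with $d$ equal legs. Let $\Delta_1$ and $\Delta_2$ be the characteristic polynomials of the generators of a leg killed at the core and of the distance from the core. By Cramer's rule, the transition probability between two ports has Laplace transform

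$$\frac{\text{const}\cdot\Delta_1^{d-2}}{\Delta_1^{d-1}\Delta_2}=\frac{\text{const}}{\Delta_1\Delta_2}.$$

One root of the denominator is zero and the others are negative. The transition probability is therefore a multiple of the distribution function of a sum of independent exponential variables. It increases to $1/N$, which gives (A2).

Theorem 2 applies when $n^{2/3}(\log n)^{1/6}\ll K\ll n$. In this range, using $O(\sqrt N)$ of the oscillators as relays restores the cut law for all-to-all communities.

## VII. Concluding Remarks

For a fixed anatomy and the large, high-resistance communities of Theorems 2 and 3, one convex problem determines the average frequencies. For regular anatomies it also determines the exact pattern of partial phase locking. Stronger local coupling is not always favorable, because flexible communities let the links share their load.

The results do not give useful finite-size thresholds. For lattices the relevant large parameter is only $\log n$, whereas it can be a power of $N$ in Examples 2 and 3. We leave open the case of a growing number of links, and that of communities which start incoherent.
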